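# Sharp Bounds for the Simultaneous Coverage of Generalized Bayes Probability Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reliability estimates for safety systems are recomputed whenever new data arrive. Golodnikov, Knopov, Pardalos and Uryasev proposed a generalized Bayes probability interval that has level $1-\gamma$, at each sample size, for all priors satisfying $m$ linear constraints. We determine how far this guarantee extends to all sample sizes at once, with probability taken over both the parameter and the data. For any model with discrete observations and any true prior in the class, the probability that the interval ever misses the parameter is at most $\min\{1,m\gamma/(2-\gamma)\}$. This bound is sharp. For binomial sampling with $m$ fixed moments, the worst-case probability is $\gamma+O(\gamma^2)$ when $m=2$. As $\gamma\to0$, it is asymptotic to $m\gamma/2$ if $m^2=o(\log(1/\gamma))$, and to $m\gamma/3$ if $\log(1/\gamma)=o(m^2)$ and $m\gamma\to0$. The constant $1/3$ comes from an inequality for maximal masses in the moment problem on an interval.

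## 1 Introduction

In a probabilistic safety assessment, the prior distribution of a failure probability $\omega$ is usually known only through a few moments or percentiles. Golodnikov, Knopov, Pardalos and Uryasev [2] therefore work with the class $K$ of all priors that satisfy $m$ linear constraints. Their *generalized Bayes probability interval*, problems (30)–(33) of [2], is $[\omega_*,\omega^*]$, where $0<\gamma<1$, $\alpha=\gamma/2$, and

$$
\begin{aligned}
\omega_*&=\sup\{t:\ G(\omega<t\mid \text{data})\le\alpha\ \text{ for all }G\in K\},\\
\omega^*&=\inf\{t:\ G(\omega>t\mid \text{data})\le\alpha\ \text{ for all }G\in K\}.
\end{aligned}\tag{1}
$$

Every prior in $K$ gives this interval posterior probability at least $1-\gamma$.

Plant records keep growing, so one would like all the intervals issued during the life of a component to be correct together. The ordinary interval based on a beta prior does not have this property. By the law of the iterated logarithm, it misses the failure probability at some sample size with probability one. The interval (1) behaves differently.

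We solve three problems:

1. We find the exact worst-case probability that (1) ever misses the parameter, over all discrete sampling models and all systems of $m$ constraints (Theorem 1).
2. We show that fixing $m$ power moments reduces this probability by a third when $\log(1/\gamma)=o(m^2)$ and $m\gamma\to0$ (Theorems 3 and 4).
3. We construct binomial examples that attain the bounds to first order, and locate the change of constant at $m\asymp\sqrt{\log(1/\gamma)}$ (Theorems 5 and 6).

In particular, with two moments, as in the case study of [2], the nominal level survives unlimited updating up to a term of order $\gamma^2$. With three or more moments and small $\gamma$, it does not.

The closest earlier result is due to Kerridge [5]. For $k$ equally likely hypotheses and any stopping rule, he bounded by $(k-1)\alpha/(1-\alpha)$ the probability that the true hypothesis ends with posterior probability at most $\alpha$. The upper bound of Theorem 1 combines this argument with the reduction to step-functions used in [2]. Walley [12] obtained frequentist coverage from contamination classes of priors. Martin [6] proved prior-averaged validity of the generalized Bayes rule at a fixed sample size. In [7] he obtained validity under optional stopping by multiplying an e-process by a function of the parameter with bounded upper expectation, and Lemma 1 can be read in those terms. For related time-uniform methods see [3, 9].

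These works do not determine the simultaneous error of (1) for a moment class. The main new ingredients here are the moment inequality of Theorem 3 and the matching construction in Theorem 5.

## 2 An example in binomial sampling

Put $\lambda=\alpha/(1-\alpha)=\gamma/(2-\gamma)$. Take $0<\mu<\alpha/(1-\alpha+\alpha^2)$ and $\beta$ slightly below $\alpha$. Let the true prior have masses

$$(1-\beta)(1-\mu),\qquad \beta,\qquad (1-\beta)\mu$$

at the points $0,\mu,1$. Let $K$ consist of all priors on $[0,1]$ with the same two moments. Every $G\in K$ has mean $\mu$, variance $\sigma^2=(1-\beta)\mu(1-\mu)$, and $\int x(1-x)\,dG=\beta\mu(1-\mu)$.

Before any trial, Cantelli's inequality gives $\omega^*\le\mu+\sigma/\sqrt\lambda$. This is less than $1$ by the choice of $\mu$ and $\beta$. Thus the value $1$ is missed.

After one trial without failure,

$$G(\omega\ge t\mid\text{data})=\frac{\int_{[t,1]}(1-x)\,dG}{1-\mu}\le\frac{\beta\mu}{t},$$

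so $\omega^*\le\beta\mu/\alpha<\mu$. After one trial with a failure, the symmetric calculation gives $\omega_*>\mu$. Thus the value $\mu$ is missed whatever the outcome.

The probability of a miss is therefore at least $\beta+(1-\beta)\mu$. As $\beta$ and $\mu$ approach their upper limits, this tends to

$$2\alpha-\frac{\alpha^3}{1-\alpha+\alpha^2}\ \ge\ \gamma-\frac{\gamma^3}{6}.\tag{2}$$

Theorem 2 shows that no prior and no number of further trials can make it much larger.

## 3 Problem statement

Let the parameter range over a compact set $X\subset R$. Let $K$ be the class of distributions on $X$ that satisfy $m\ge1$ constraints, each of the form

$$\int f_i\,dG\le d_i\qquad\text{or}\qquad\int f_i\,dG=d_i,\tag{3}$$

where the $f_i$ are bounded Borel functions.

A *sampling model* is a family of laws $P_p$, $p\in X$, of a sequence of observations with values in a countable set. The observations may be dependent. The likelihood $L_n(p)$ of the first $n$ observations is assumed to be Borel in $p$, and $L_0=1$.

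Let $I_n$ be the interval (1) after $n$ observations. Priors that give the data probability zero are omitted from (1). Define

$$e(p)=P_p\{p\notin I_n\text{ for some }n\ge0\},\qquad \mathcal E(H)=\int e\,dH .$$

The function $e$ is Borel, being an increasing limit of countable sums of Borel functions. We call $\mathcal E(H)$ the *simultaneous error* under the true prior $H\in K$. Unlike the guarantee in [2], it is not conditional on the data.

For a distribution $H$ on $[0,1]$, let $K_m(H)$ be the class of distributions on $[0,1]$ with the same first $m$ moments. Let $E(m,\gamma)$ be the supremum of $\mathcal E(H)$ over all $H$, for binomial sampling and $K=K_m(H)$. Additional moments can only shorten the intervals, so $E(m,\gamma)$ is nondecreasing in $m$.

## 4 Simultaneous error under general linear constraints

Define the *maximal mass* at $p$ by $\rho(p)=\sup_{G\in K}G\{p\}$.

**Lemma 1.** *For every sampling model and every $p$ with $\rho(p)>0$,*

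$$e(p)\le\min\Big\{1,\ \lambda\Big(\frac1{\rho(p)}-1\Big)\Big\}\le\frac{\alpha}{\rho(p)}.\tag{4}$$

**Proof.** Take $G\in K$ with $w=G\{p\}>0$. Under $P_p$, the sequence

$$M_n=\frac{\int_{X\setminus\{p\}}L_n\,dG}{wL_n(p)}$$

is a nonnegative supermartingale with $M_0=1/w-1$. The posterior mass of $p$ under $G$ is $1/(1+M_n)$. If this mass exceeds $\alpha$, then $p\in I_n$ by (1). A miss therefore requires $M_n\ge1/\lambda$.

Ville's inequality [11], $P\{\sup_n M_n\ge c\}\le M_0/c$, gives $e(p)\le\lambda(1/w-1)$. Now let $w\to\rho(p)$. For the second inequality, bound the minimum by the average of its two entries with weights $\alpha$ and $1-\alpha$. ◇

**Theorem 1.** *Assume that $K$ is given by $m$ constraints (3). Then, for every sampling model and every $H\in K$,*

$$\mathcal E(H)\le\min\Big\{1,\ \frac{m\gamma}{2-\gamma}\Big\}.\tag{5}$$

*For all $m$ and $\gamma$, the right side is the supremum of $\mathcal E(H)$ over all such $X$, classes, models and priors.*

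**Proof.** Richter's theorem [8] states that the integrals of finitely many integrable functions can be reproduced by a finitely supported distribution. Apply it to $f_1,\dots,f_m,e$. On the resulting support, maximize the integral of $e$ while keeping the integrals of $1,f_1,\dots,f_m$ fixed. A basic optimal solution $H'\in K$ has at most $m+1$ positive masses $w_j$. By (4),

$$\mathcal E(H)\le\mathcal E(H')\le\sum_jw_j\lambda\Big(\frac1{w_j}-1\Big)\le m\lambda .$$

To prove sharpness, take $X=\{0,\dots,m\}$ and $0<\beta<\min\{\alpha,1/(m+1)\}$. Let $\pi_0$ have mass $1-m\beta$ at $0$ and mass $\beta$ at each other point. With $m$ equalities we can make $K=\{\pi_0\}$.

Define a Markov chain $\pi_n$ of distributions as follows. Each state is supported on consecutive points. One end of the support is *heavy*, with mass $W>\beta$, and all other points have mass $\beta$. A one-point state is absorbing. In any other state:

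- with probability $\beta/W$, the masses of the two ends are exchanged;
- otherwise, the mass of the light end is transferred to the heavy end.

The expected new mass of the light end is $\beta$, so $\pi_n$ is a martingale. Take the successive states as observations, with

$$L_n(p)=\Pr(\pi_1,\dots,\pi_n)\,\frac{\pi_n(p)}{\pi_0(p)}.$$

This is a sampling model, and its posterior is $\pi_n$.

A light end lies outside $I_n$, because $\beta<\alpha$. Almost surely the chain is absorbed, and then every point other than $0$ has been a light end. The point $0$ also becomes a light end if any exchange occurs. Hence

$$1-\mathcal E(\pi_0)\le\prod_{j=1}^m\Big(1-\frac{\beta}{1-j\beta}\Big)=1-\frac{m\beta}{1-\beta}.$$

Letting $\beta$ increase to its upper limit completes the proof. ◇

## 5 Simultaneous error under fixed moments

In this section $X=[0,1]$, $K=K_m(H)$, and the sampling model is arbitrary. We use three classical facts; see [4, Chapters II and IV] and [10, Section 1.21].

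**(A)** If the moment vector lies on the boundary of the moment space, then $K=\{H\}$ and $H$ has at most $m/2+1$ atoms.

**(B)** If it is an interior point, then $\int P\,dH>0$ for every nonzero polynomial $P$ of degree at most $m$ that is nonnegative on $[0,1]$. Moreover, $1/\rho(x)$ is the supremum of $P(x)/\int P\,dH$ over these polynomials.

**(C)** (Markov–Lukács.) Let $\varphi_l(x)=x^{l/2}(1-x)^{(m-l)/2}$, $0\le l\le m$. Let $V_0$ and $V_1$ be the spans of the $\varphi_l$ with even and odd $l$, respectively. The polynomials in (B) are exactly the nonzero sums $g_0^2+g_1^2$ with $g_i\in V_i$.

For a finite-dimensional subspace $V\subset L^2(H)$, let $k_V$ be the sum of the squares of an orthonormal basis. Equivalently, $k_V(x)=\max_{g\in V}g(x)^2/\int g^2dH$. At an interior moment vector, put

$$k_i=k_{V_i},\qquad S=k_0+k_1,\qquad D=k_0-k_1.$$

These are polynomials of degree at most $m$. By (B) and (C),

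$$\frac1\rho=\max\{k_0,k_1\}=\frac{S+|D|}{2},\qquad\int S\,dH=m+1.\tag{6}$$

Together with (A), this gives $\int dH/\rho\le m+1$ for every $H$.

**Theorem 2.** *For $m=2$, every sampling model satisfies $\mathcal E(H)\le\gamma+\gamma^2/(4-2\gamma)$. In particular,*

$$\gamma-\frac{\gamma^3}{6}\le E(2,\gamma)\le\gamma+\frac{\gamma^2}{4-2\gamma}.$$

**Proof.** In case (A) there are at most two atoms, and (4) gives $\mathcal E(H)\le\lambda$. Otherwise, with mean $\mu$ and variance $\sigma^2$,

$$k_0(x)=1+\frac{(x-\mu)^2}{\sigma^2},\qquad k_1(x)=\frac{x(1-x)}{\mu-\mu^2-\sigma^2}.\tag{7}$$

Use the first bound in (4) where $k_0\ge k_1$, and the second elsewhere. This gives $e\le\lambda(k_0-1)+\alpha k_1$, so $\mathcal E(H)\le\lambda+\alpha$, which is the stated bound. The lower bound is (2). ◇

For large $m$, identity (6) leaves $\int dH/\rho$ anywhere between about $m/2$ and $m$. We now show that the points where $\rho$ is not extremely small contribute at most about $2m/3$. In the next two lemmas the moment vector is interior. On $(0,1)$ we use the coordinates

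$$y=\sqrt{x/(1-x)},\qquad t=\log y^2 .$$

**Lemma 2.** *The polynomial $D$ has $m$ simple zeros $\xi_1<\dots<\xi_m$ in $(0,1)$, and $|D(0)|,|D(1)|\ge1$. In the coordinate $t$, wherever $D(t)\ne0$,*

$$\frac{S(t)}{|D(t)|}=1+\int_{\{u:\ D(u)D(t)<0\}}\frac{du}{\cosh(u-t)-1}.\tag{8}$$

**Proof.** At each endpoint of $[0,1]$, one of $k_0,k_1$ vanishes, so $|D|=1/\rho\ge1$ there. Also $D(0)>0$.

Define a linear functional on polynomials in $y$ of degree at most $2m$. It sends $y^{2j}$ to $\int\varphi_j^2\,dH$ and every odd power to zero. By (B), it is positive definite on polynomials of degree at most $m$. Let $P_0,\dots,P_m$ be its orthonormal polynomials. They satisfy

$$P_l(-y)=(-1)^lP_l(y),\qquad yP_l=a_{l+1}P_{l+1}+a_lP_{l-1}\quad(l<m).$$

Put $R=yP_m-a_mP_{m-1}$. By the standard theory [10, Chapter III], $R$ and $P_m$ have real, simple, strictly interlacing zeros, and

$$\sum_{l=0}^mP_l(y)P_l(y')=\frac{R(y)P_m(y')-P_m(y)R(y')}{y-y'}.$$

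Since $\varphi_l=(1-x)^{m/2}y^l$, the functions $(1-x)^{m/2}P_l(y)$ with even and odd $l$ are orthonormal bases of $V_0$ and $V_1$. Taking $y'\to y$ and $y'=-y$, we obtain

$$S=(1-x)^m(R'P_m-P_m'R),\qquad D=(-1)^m(1-x)^m\,\frac{RP_m}{y}.$$

The zeros of $RP_m$ are $0,\pm y_1,\dots,\pm y_m$, with $0<y_1<\dots<y_m$. This gives the zeros of $D$. They belong alternately to $R$ and $P_m$, and $0$ belongs to $R$ exactly when $m$ is even. With $t_i=\log y_i^2$, it follows that

$$\frac SD=(-1)^my\Big(\frac{R'}R-\frac{P_m'}{P_m}\Big)=1+\sum_{i=1}^m(-1)^ig(t_i),\qquad g(u)=\frac{2}{1-e^{u-t}}.$$

Here $g(-\infty)=2$, $g(\infty)=0$ and $g'(u)=1/(\cosh(u-t)-1)$.

If $D(t)>0$, the integral in (8) is taken over $(t_1,t_2),(t_3,t_4),\dots$ and equals $S/D-1$. If $D(t)<0$, it is taken over $(-\infty,t_1),(t_2,t_3),\dots$ and equals $-S/D-1$. ◇

The next lemma is a form of the familiar monotonicity of orthogonal polynomial ensembles under an increasing change of weight.

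**Lemma 3.** *For every interval $I\subset[0,1]$, we have $\big|\int_ID\,dH\big|\le1$.*

**Proof.** It suffices to show that $0\le\int_TD\,dH\le1$ for every initial segment $T$ of $[0,1]$. We may assume that $H$ is supported in a compact subset of $(0,1)$. Indeed, move $H$ and $T$ by the map $x\mapsto\eta+(1-2\eta)x$ and let $\eta\to0$; the coefficients of $D$ depend continuously on the moments.

Let $V\subset L^2(H)$ be finite-dimensional, let $\Pi_s$ be the orthogonal projection onto $y^sV$, and put $h=\log y$. Differentiating $\Pi_s(y^sg)=y^sg$ for $g\in V$ gives

$$\Pi_s'=(1-\Pi_s)h\Pi_s+\Pi_sh(1-\Pi_s).$$

Let $\chi$ be the indicator of $T$, and let $\Pi_s(x,x')$ be the kernel of $\Pi_s$. Taking traces,

$$\frac{d}{ds}\int_Tk_{y^sV}\,dH=\iint\Pi_s(x,x')^2\big(\chi(x)-\chi(x')\big)\big(h(x)-h(x')\big)\,dH(x)\,dH(x')\le0 .$$

Hence $\int_Tk_{yV}\,dH\le\int_Tk_V\,dH$.

Since $V_1\subset yV_0$, we get $\int_Tk_1\,dH\le\int_Tk_0\,dH$. The span of $\varphi_2,\varphi_4,\dots$ has codimension one in $V_0$ and lies in $yV_1$. Therefore $\int_Tk_0\,dH\le1+\int_Tk_1\,dH$. ◇

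**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $m\ge1$, every $\Lambda\ge2$ and every distribution $H$ on $[0,1]$, the maximal mass function of $K_m(H)$ satisfies*

$$\int_{\{\rho\ge1/\Lambda\}}\frac{dH}{\rho}\le\frac{2m}{3}+C\Big(m^{3/5}+(m\log\Lambda)^{1/3}\Big).\tag{9}$$

**Proof.** Case (A) is immediate, so let the moment vector be interior. We show that, apart from a small remainder, each unit of $\int|D|\,dH$ on this set uses up three intervals between zeros of $D$.

Fix $0<\varepsilon\le1$ and put $\eta=\varepsilon/10$. All distances are measured in the coordinate $t$. The zeros $t_1,\dots,t_m$ divide the line into $m+1$ open *zones*, on which $D$ has alternating signs. Let

$$A=\{t:\ |D(t)|\ge\varepsilon S(t)\}.$$

*Step 1. Points of $A$ at which $D$ has opposite signs are at least $\varepsilon/2$ apart.*

Suppose two such points are at distance $d<\varepsilon/2$. One of the two signs occupies at least half of the segment between them. Apply (8) at the point with the other sign, using $\cosh u-1\le u^2$ for $|u|\le1$. This gives $1/\varepsilon\ge(d/2)/d^2>1/\varepsilon$, a contradiction.

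*Step 2. Reduction to counting.*

Divide $A$ into *runs*, that is, maximal groups of consecutive points of $A$ on which $D$ has one sign. The convex hulls of the runs are disjoint. On such a hull $I$, the sign of $D$ can differ from that of the run only outside $A$. Lemma 3 therefore gives

$$\int_{I\cap A}|D|\,dH\le1+\varepsilon\int_IS\,dH .$$

Let $N$ be the number of runs that contain a point with $\rho\ge1/\Lambda$. Each endpoint of $[0,1]$ contributes at most $1$ to $\int|D|\,dH$, since $H\{x\}\le\rho(x)$. Hence

$$\int_{\{\rho\ge1/\Lambda\}}|D|\,dH\le2+N+2\varepsilon(m+1).\tag{10}$$

Select one point with $\rho\ge1/\Lambda$ in each of these $N$ runs. At every selected point, $|D|\le\Lambda$. Any two selected points are at least $\varepsilon/2$ apart and have a zero of $D$ between them. Call a selected point *near* if it lies within $\eta$ of a zero, and *far* otherwise.

*Step 3. There are at most $(m+1)/3$ near points.*

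Let $v$ be near and let $Z$ be its zone. Let $Z'$ be the adjacent zone across the zero closest to $v$. Then all of $Z'$ lies within $2\eta$ of $v$. Otherwise (8) would give

$$\frac1\varepsilon\ge\int_\eta^{2\eta}\frac{du}{u^2}=\frac5\varepsilon .$$

In particular, $Z'$ is bounded, so there is a further zone $Z''$ beyond it. By Step 1, $Z'$ contains no point of $A$.

We claim that the triples $\{Z,Z',Z''\}$ of two different near points $v,v'$ are disjoint. The closure of each zone in a triple comes within $2\eta$ of its selected point. If the middle zone of one triple belonged to the other triple, we would have $|v-v'|\le4\eta<\varepsilon/2$, which is impossible.

A common zone must therefore be an outer zone of both triples. Then $D(v)$ and $D(v')$ have the same sign, and the two triples cover the segment between $v$ and $v'$, apart from zeros. The opposite sign occurs on this segment only in the middle zones, which avoid $A$. Thus $v$ and $v'$ lie in the same run, a contradiction. Since there are $m+1$ zones, the bound follows.

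*Step 4. There are few far points.*

Let $v_1<\dots<v_F$ be the far points in $(-\infty,0]$. Put $\psi(u)=-\log(1-e^{-u})$. If $x$ has coordinate $v$, then

$$|1-x/\xi_i|=(1-x)\,|1-e^{v-t_i}|,\qquad \log(1-x)\ge-e^v .$$

Since $D(x)=D(0)\prod_i(1-x/\xi_i)$ and $D(0)\ge1$, we obtain

$$\log\Lambda\ge-me^{v_j}+\sum_i(v_j-t_i)_+-\sum_i\psi(|v_j-t_i|).\tag{11}$$

There is a zero between $v_l$ and $v_{l+1}$ for each $l<j$. The middle sum is therefore at least $\frac\varepsilon2\binom{j-1}{2}$.

The points $v_j$ are $\varepsilon/2$-separated and at distance more than $\eta$ from every zero. Hence $\sum_je^{v_j}\le3/\varepsilon$ and, for each $i$,

$$\sum_j\psi(|v_j-t_i|)\le2\sum_{l\ge1}\psi(l\eta)\le\frac2\eta\int_0^\infty\psi(u)\,du=\frac{\pi^2}{3\eta}\le\frac{33}{\varepsilon}.$$

Summing (11) over $j$ gives

$$\frac\varepsilon2\binom F3\le F\log\Lambda+\frac{36m}{\varepsilon}.$$

Consequently $F=O\big((m/\varepsilon^2)^{1/3}+(\varepsilon^{-1}\log\Lambda)^{1/2}\big)$. The reflection $x\mapsto1-x$ gives the same bound for the far points in $(0,\infty)$.

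*Step 5. Conclusion.*

By (6), (10) and Steps 3 and 4, the integral in (9) is at most

$$\frac{m+1}{2}+\frac{m+1}{6}+O\Big(\varepsilon m+(m/\varepsilon^2)^{1/3}+(\varepsilon^{-1}\log\Lambda)^{1/2}\Big).$$

If $\log\Lambda\le m^2$, take $\varepsilon=\max\{m^{-2/5},(m^{-2}\log\Lambda)^{1/3}\}$. If $\log\Lambda>m^2$, then (9) follows from $\int dH/\rho\le m+1$. ◇

**Theorem 4.** *There is an absolute constant $C'$ such that, for $K=K_m(H)$ and every sampling model,*

$$\mathcal E(H)\le\frac{m\gamma}{3}+C'\gamma\Big(m^{3/5}+\big(m\log(2/\gamma)\big)^{1/3}\Big).$$

**Proof.** Take $\Lambda=(m+1)/\alpha$. Markov's inequality gives $H\{\rho<1/\Lambda\}\le(m+1)/\Lambda=\alpha$. On the complementary set, use $e\le\alpha/\rho$ and (9). Finally, $(m\log(m+1))^{1/3}=O(m^{3/5})$. ◇

## 6 Lower bounds in binomial sampling

The examples in this section use only failure-free records and only the upper limit $\omega^*$. The errors are thus underestimates of the failure probability.

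Suppose that, for some $n$ and some $t<p$,

$$\int_{[t,1]}(1-x)^n\,dG\le\alpha\int(1-x)^n\,dG\qquad\text{for all }G\in K.\tag{12}$$

Then $n$ trials without failure give $\omega^*<p$. An atom of $H$ at $p$ with mass $w$ therefore contributes at least $w(1-p)^n$ to $\mathcal E(H)$.

For an integer $J\ge1$ and a number $r\ge3$, put

$$c_j=r^{2(j-J-1)}\quad(1\le j\le J),\qquad Q(x)=\prod_{j=1}^J(x-c_j)^2,\qquad\kappa=\frac2{r-1}.$$

We need two observations.

First, a distribution supported on $\{0,c_1,\dots,c_J\}$ is determined by its first $2J+1$ moments. Indeed, $\int xQ\,dG=0$ forces the support, and the first $J$ moments then fix the masses.

Second,

$$\sum_{l=1}^Jr^{-l^2}c_l^{\,j}=r^{-j^2}c_j^{\,j}\sum_{l=1}^Jr^{-(l-j)^2}\le(1+\kappa)\,r^{-j^2}c_j^{\,j}.\tag{13}$$

The weights $r^{-l^2}$ on a geometric progression are those of the discrete Stieltjes–Wigert distributions [1].

**Theorem 5.**

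1. *For all $m$ and $\gamma$, we have $E(m,\gamma)\ge1-(1-\alpha)^{\lfloor(m-1)/2\rfloor}$.*
2. *If $\gamma\to0$ and $m^2=o(\log(1/\gamma))$, then $E(m,\gamma)\ge(1-o(1))\,m\alpha$.*
3. *If $J=\lfloor m/3\rfloor\ge1$ and $q=\sqrt{J\alpha}<1/2$, then $E(m,\gamma)\ge2J\alpha(1-q)^2$.*

**Proof of 1.** We may assume that $J=\lfloor(m-1)/2\rfloor\ge1$. Take $0<\beta<\alpha$. Put mass $(1-\beta)^J$ at $0$ and mass $\beta(1-\beta)^{J-j}$ at $c_j$. By the first observation, $K=\{H\}$.

For a given $j$, take $n=\lfloor1/(rc_j)\rfloor$. As $r\to\infty$, the factor $(1-c_l)^n$ tends to $1$ for $l\le j$ and to $0$ for $l>j$. The posterior mass of $[c_j/2,1]$ after $n$ failure-free trials therefore tends to $\beta$. So (12) holds at $p=c_j$ for large $r$, and

$$\liminf_{r\to\infty}\mathcal E(H)\ge1-(1-\beta)^J .$$

Now let $\beta\to\alpha$.

**Proof of 2.** Take $J=m$ and $r=\alpha^{-1/(2m^2)}$, so that $r\to\infty$. Put mass $w_j=\sqrt\alpha\,r^{-j^2}\ge\alpha$ at $c_j$ and the remaining mass at $0$. By (13), the moments satisfy $\mu_j\le(1+\kappa)w_jc_j^{\,j}$.

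Fix $0<\delta<1/2$. For a given $j$, let $n$ be the least integer with $w_j(1-c_j)^n\le(1-\delta)\alpha$. Then $nc_j\le1+\log(1/\alpha)$. Since $\mu_1\le2\sqrt\alpha\,c_j$, we have $n\mu_1\to0$ uniformly in $j$.

For every $G\in K$, the inequalities of Markov and Bernoulli give

$$\frac{\int_{[t,1]}(1-x)^n\,dG}{\int(1-x)^n\,dG}\le\frac{\mu_jt^{-j}(1-t)^n}{1-n\mu_1}.$$

At $t=c_j$, the right side is at most $(1+o(1))(1-\delta)\alpha<\alpha$. By continuity, (12) holds for some $t<c_j$. By the minimality of $n$, each of the $m$ atoms contributes at least $(1-\delta)(1-r^{-2})\alpha$. Since $\delta$ is arbitrary, the assertion follows.

**Proof of 3.** By monotonicity, we may assume that $m=3J$. We split each $c_j$ into two very close atoms. The moments will essentially fix the mass, mean and variance of each pair, and both atoms will be extremal for Cantelli's inequality.

*Construction.* Put $W=\alpha/q$, so that $JW=q$, and put $b=\sqrt{(1-2q)/(2q)}$. Fix $0<\delta<1/2$ and take $r$ so large that

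$$(1+\kappa)^2(1-\delta)\alpha+\frac{2^{-r^2}}{1-q}<\alpha.\tag{14}$$

For small $\tau>0$, define

$$Q_j=\prod_{l\ne j}(c_j-c_l)^2,\qquad\sigma_j^2=\frac{\tau r^{-j^2}}{Q_j}.$$

Let $H_\tau$ have mass $1-q$ at $0$ and, for each $j$,

$$\text{mass }2qW=2\alpha\ \text{ at }\ c_j+b\sigma_j,\qquad\text{mass }(1-2q)W\ \text{ at }\ c_j-\sigma_j/b .$$

The $j$th pair has mass $W$, mean $c_j$ and variance $\sigma_j^2$.

All limits below are taken as $\tau\to0$, with $J,\alpha,\delta,r$ fixed. They hold for an arbitrary choice of $G=G_\tau\in K_m(H_\tau)$, and hence uniformly over the class. By the first observation, $G$ converges weakly to $(1-q)\delta_0+W\sum_j\delta_{c_j}$, where $\delta_x$ denotes a unit mass at $x$.

Choose open intervals $U_j\ni c_j$ with disjoint closures in $(0,1)$, so small that

$$x^jQ(x)\ge\frac{c_j^{\,j}Q_j}{1+\kappa}(x-c_j)^2\qquad\text{on }U_j .$$

Then $G(U_j)\to W$.

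*Local variance.* The polynomial $x^jQ$ has degree at most $3J$. By (13),

$$\int x^jQ\,dG=\int x^jQ\,dH_\tau=(1+o(1))\,\tau W\sum_lr^{-l^2}c_l^{\,j}\le(1+\kappa+o(1))\,W\sigma_j^2Q_jc_j^{\,j}.$$

It follows that

$$\int_{U_j}(x-c_j)^2\,dG\le\big((1+\kappa)^2+o(1)\big)W\sigma_j^2.\tag{15}$$

*Local mean.* The polynomial $T_j(x)=xQ(x)/\big(c_jQ_j(x-c_j)\big)$ has degree $2J$ and equals $x-c_j+O((x-c_j)^2)$ near $c_j$. Hence

$$\big|T_j(x)-(x-c_j)\mathbf 1_{U_j}(x)\big|\le C''xQ(x)\qquad\text{on }[0,1],$$

where $C''$ does not depend on $\tau$. The distributions $G$ and $H_\tau$ give the same integral to $T_j$, and both give $xQ$ an integral of order $\tau$. Since $\int_{U_j}(x-c_j)\,dH_\tau=0$, we obtain

$$\int_{U_j}(x-c_j)\,dG=O(\tau)=o(\sigma_j).\tag{16}$$

*Local tails.* For the upper atom of the $j$th pair, put $t=c_j+(b-\tau)\sigma_j$ and $M=2\alpha$. Apply Markov's inequality on $U_j$ to the function $\big((x-c_j)/\sigma_j+1/b\big)^2$. By (15) and (16),

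$$\limsup G\big(U_j\cap[t,1]\big)\le W\,\frac{(1+\kappa)^2+b^{-2}}{(b+b^{-1})^2}\le\frac{(1+\kappa)^2W}{1+b^2}=(1+\kappa)^2M.\tag{17}$$

For the lower atom, put $t=c_j-2\sigma_j/b$ and $M=W$. The bound $(1+\kappa)^2M$ in (17) again holds, since $G(U_j)\to W$. In both cases $t$ lies below the atom and $M\ge2\alpha$.

*Exclusion of both atoms.* Let $n$ be the least integer with

$$M(1-c_j)^n\le(1-\delta)(1-q)\alpha .$$

It does not depend on $\tau$. Since $(1-c_j)^n\le1/2$, for $l>j$ we have $(1-c_l)^n\le(1-c_j)^{r^2n}\le2^{-r^2}$. Weak convergence and (17) give

$$\limsup\int_{[t,1]}(1-x)^n\,dG\le(1+\kappa)^2(1-\delta)(1-q)\alpha+2^{-r^2},$$

$$\liminf\int(1-x)^n\,dG\ge1-q .$$

By (14), condition (12) holds for all small $\tau$.

The upper atom has mass $M$ and the lower atom has mass $(1-2q)M$, each with its own value of $M$. By the minimality of $n$,

$$\liminf\mathcal E(H_\tau)\ge J\,(2-2q)\,(1-\delta)(1-q)(1-r^{-2})\,\alpha .$$

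Let $r\to\infty$ and then $\delta\to0$. ◇

Theorems 1, 4 and 5 together give the main result.

**Theorem 6.** *Assume that $\gamma\to0$ and $m=m(\gamma)\ge1$.*

1. *If $m^2=o(\log(1/\gamma))$, then $E(m,\gamma)\sim m\gamma/2$.*
2. *If $\log(1/\gamma)=o(m^2)$ and $m\gamma\to0$, then $E(m,\gamma)\sim m\gamma/3$.*
3. *If $m\gamma\to\infty$, then $E(m,\gamma)\to1$.*

**Remarks.**

1. The upper bounds hold for every sampling model. In each of these regimes, binomial sampling is therefore asymptotically a worst model for power moments on $[0,1]$.
2. The constant $2/3$ in (9) cannot be lowered. A smaller constant would improve Theorem 4 and contradict part 3 of Theorem 5.
3. We have not determined the asymptotic value of $E(m,\gamma)$ when $m^2/\log(1/\gamma)$ or $m\gamma$ has a finite positive limit. Theorem 2 also leaves open whether $E(2,\gamma)\le\gamma$ exactly.

## 7 Numerical values of the bounds

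Table 1 evaluates the explicit bounds of Theorems 1, 2 and 5 for a nominal 95% interval. The entries are rounded outward. The two regimes of Theorem 6 are asymptotic and are not separated by these values.

Table 1: Bounds for $E(m,0.05)$.

| $m$ | lower bound | upper bound |
|---|---|---|
| 2 | 0.0499 | 0.0507 |
| 7 | 0.0731 | 0.1795 |
| 11 | 0.1189 | 0.2821 |
| 21 | 0.2236 | 0.5385 |

Lemma 1 also gives a guarantee at each fixed parameter value. For the pump data of [2], $\mu=0.075$ and $\sigma^2=0.004069$. Treat these moments as given and take $\gamma=0.05$. Then (4), (6) and (7) give

$$e(0.04)\le0.008,\qquad e(0.12)\le0.016,\qquad e(0.24)\le0.172 .$$

Averaged over any prior with these two moments, the intervals contain the failure probability at every sample size with probability at least $0.949$.
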